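# The Minimax Trade-off between States and Transitions for Risk-aware MDPs with Zero Inherent Bellman Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate value iteration for risk-aware Markov decision processes (MDPs) draws $N$ states and simulates $m$ transitions from each state under each action. Yu, Haskell and Xu take $m$ of order $\varepsilon^{-2}$, up to a logarithm, to reach accuracy $\varepsilon$. We determine how small $m$ can be when the function class has finite pseudo-dimension and zero inherent Bellman error, and the transition densities are bounded. The discount factor and the number of actions are fixed, and the upper bounds require $N$ to exceed a fixed polynomial in $m$ and the pseudo-dimension. Let $L=\min\{m,\log_2N\}$. For conditional value-at-risk and the other coherent optimized certainty equivalents, the minimax error has exact order $m^{-1/2}L^{-3/2}$. For mean-semideviation of integer order $q\ge2$, it is $m^{-1}L^{-q}$ up to powers of $\log m$. For the expectation, a single transition per state and action suffices.

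## I. Introduction

Markov risk measures [2] extend dynamic programming to risk-averse decision makers. Yu, Haskell and Xu [1] adapted fitted value iteration [3] to this setting. Their algorithm samples states, estimates the one-step risk at each of them from $m$ simulated transitions, and fits a function to the estimates. For conditional value-at-risk (CVaR), their analysis uses $m$ of order $\varepsilon^{-2}\log(1/\varepsilon)$.

About $\varepsilon^{-2}$ transitions are needed to estimate the risk at a single state. This is not a lower bound for the MDP, because a function class allows information to be pooled across states. Risk-neutral fitted Q-iteration, for instance, needs only one transition per sampled state-action pair [4]. We ask how far pooling can reduce $m$ in the most favorable case of [1], where the inherent Bellman error is zero.

Existing work does not answer this question. The bounds for nested CVaR and optimized certainty equivalents (OCE) in [5], [6] are tabular. Robust fitted Q-iteration [7] uses single transitions, but assumes that the dual variable can also be approximated. For CVaR, that variable is a conditional quantile. The method of [8] instead assumes a smooth transition density.

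The closest work we know is that of Casalaina-Martin et al. [9]. They show that a statistic cannot be directly elicited from $m$ observations if mixtures over two of its level sets have the same $m$-sample law. They also use an oscillating level set to construct a statistic that no finite $m$ elicits smoothly. Their results give no rates for risk measures. Lower bounds for nonsmooth functionals [10], [11] and nested simulation [12] give rates, but let the inner value vary freely between scenarios. Here a small function class must describe the value at every state.

Our first contribution is a lower bound for every procedure that uses the sampling scheme of [1]. It holds for a class of four functions that is mapped into itself by the Bellman operator. For CVaR, it shows that with polynomially many states, at most a factor $\log^4(1/\varepsilon)$ can be removed from the number of transitions in [1].

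Our second contribution is an algorithm that, under the assumptions in the abstract, attains the lower bound. It does so up to a constant for coherent OCE, and up to logarithms for mean-semideviation of integer order. The algorithm compares candidate functions without estimating the risk at any state. For mean-semideviation of order $q\ge2$, it needs only $O(1/\varepsilon)$ transitions with polynomially many states. Table I summarizes the results, which concern sample sizes and not running time.

**Table I.** Transitions per state and action needed for accuracy $\varepsilon$, under Assumptions 1 and 2 with fixed $D$. The tilde hides powers of $\log(1/\varepsilon)$.

| Risk measure | $N=\varepsilon^{-a}$, $a$ a large constant | $N$ unrestricted |
|---|---|---|
| Expectation | $1$ | $1$ |
| CVaR, coherent OCE | $\Theta(\varepsilon^{-2}/\log^3(1/\varepsilon))$ | $\Theta(\varepsilon^{-1/2})$ |
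| Mean-semideviation, $q=1$ | $\tilde\Theta(\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-1/2})$ |
| Mean-semideviation, integer $q\ge2$ | $\tilde\Theta(\varepsilon^{-1})$ | $\tilde\Theta(\varepsilon^{-1/(q+1)})$ |

Section II describes the model. Section III gives the algorithm and the main results. Section IV presents the comparison procedures, and Section V the hard distributions. Section VI proves the main results, and Section VII concludes. The lemmas are proved in the Appendix.

## II. Preliminaries

### A. Risk-aware MDP

Consider an MDP $(\mathbb S,\mathbb A,P,c,\gamma)$ with compact Euclidean state space, $2\le|\mathbb A|<\infty$ and $0<\gamma<1$. Costs are scaled so that $0\le c(s,a)\le1-\gamma$. The risk-aware Bellman operator is
$$[TJ](s)=\min_{a\in\mathbb A}\{c(s,a)+\gamma\rho(J(Y^{s,a}))\},\qquad Y^{s,a}\sim P(\cdot|s,a).$$
Its fixed point is $J^*$. The risk-to-go $J^\pi\ge J^*$ of a policy $\pi$ is the fixed point of the corresponding operator $T^\pi$ [2].

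We write $\rho(\nu)$ for the risk of a random variable with law $\nu$, and study two families of coherent risk measures from [1]. The coherent OCEs other than the expectation are
$$\rho(Y)=(1-\lambda)\mathbb EY+\lambda\min_\eta\{\eta+\mathbb E(Y-\eta)_+/\tau\},\qquad 0<\lambda\le1,\quad0<\tau<1.\tag{1}$$
The case $\lambda=1$ is $\mathrm{CVaR}_{1-\tau}$. The mean-semideviations of integer order are
$$\rho(Y)=\mathbb EY+b\big(\mathbb E(Y-\mathbb EY)_+^q\big)^{1/q},\qquad0<b\le1,\quad q\in\{1,2,\dots\}.\tag{2}$$
For (1) and for the expectation, we set $q=1$.

### B. Sampling model

Let $\mu$ be a distribution on $\mathbb S$, and let $\mathcal F$ be a class of measurable functions $\mathbb S\to[0,1]$. Fix $C_0\ge20$ and $D\ge2$.

**Assumption 1.** $P(\cdot|s,a)\le C_0\,\mu$ for all $(s,a)$.

**Assumption 2.** The class $\mathcal F$ has pseudo-dimension at most $D$, and $\inf_{f\in\mathcal F}\|f-TJ\|_{1,\mu}=0$ for every $J\in\mathcal F$.

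For (1), Assumption 1 implies the concentrability condition [1, Assumption 3], with coefficient at most $C_0/\tau$. For (2) with $q\ge2$, the risk envelope can contain unbounded densities, and Assumption 1 replaces that condition.

A *procedure* knows $\mathbb S,c,\gamma,\rho,\mu$ and $\mathcal F$. It receives $N\ge2$ independent states from $\mu$, and $m\ge1$ independent transitions from each of them under each action. It returns a bounded measurable function $\widehat J$. As in [1], the policy $\widehat\pi$ is exactly greedy for $\widehat J$, with a fixed rule for ties.

The *minimax error* $\mathcal E(N,m)$ is the infimum of all $\varepsilon$ for which some procedure achieves
$$\mathbb P\big(\|J^{\widehat\pi}-J^*\|_\infty\le\varepsilon\big)\ge2/3$$
on every instance satisfying Assumptions 1 and 2. Suprema over $\mathcal F$ and the selections below are assumed measurable.

### C. Notation

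The constants $C,C_1,c_1,\dots$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\rho,\gamma,|\mathbb A|$ and $C_0$. The unnumbered $C$ may change between occurrences. Put
$$L=\min\{m,\log_2N\},\qquad\bar q=\min\{q/2,1\},\qquad R_q(N,m)=(L/m)^{\bar q}L^{-(q+1)}.$$
Thus $R_1=m^{-1/2}L^{-3/2}$, and $R_q=m^{-1}L^{-q}$ for $q\ge2$.

## III. The algorithm and main results

We replace the risk estimator of [1] with a pair of statistics. The ratio of their *means* indicates whether the risk is near a threshold or well above it.

**Definition 1.** Let $0<\epsilon\le1\le M$. An *$(\epsilon,M)$-comparator* takes a threshold $v\in[-1,1]$ and $m$ independent samples from a law $\nu$ on $[0,1]$. It designates some samples, possibly none, as a pilot, and returns two statistics $\hat A,\hat B$. Let $A,B$ be their conditional means given the pilot. Whenever $\rho(\nu)\ge v$, the following must hold with probability at least $1-(32M)^{-2|\mathbb A|}$ over the pilot:

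1. $A,B\ge0$ and $A+B\ge1$, and both conditional second moments are at most $M^2$.
2. If $\rho(\nu)\le v+\epsilon$, then $A\le B/3$.
3. If $\rho(\nu)\ge v+\kappa\epsilon$, then $B\le A/(4|\mathbb A|)$.

Here $\kappa\ge2$ is a constant. For $|v|>1$ we return $(\hat A,\hat B)=(1,0)$, which meets the same requirements.

Given a comparator, set $\Delta=\gamma\epsilon/3$, $\mathcal T=\Delta\mathbb Z\cap[-\Delta,1]$ and $\Lambda=16(2M)^{2|\mathbb A|}$. For $t\in\mathcal T$ and $f,g\in\mathcal F$, define
$$E_t(g,f)=\{s:\ t+\Delta\le g(s)<t+2\Delta,\ \ f(s)\ge t+(3\kappa+1)\Delta\}.$$

**Algorithm 1 (value iteration by comparison).** Choose $\widehat J_0\in\mathcal F$. Set $K=1+\lfloor\log(1/\epsilon)/(1-\gamma)\rfloor$ and $n=\lfloor N/K\rfloor$. For $j=0,\dots,K-1$:

1. Take $n$ fresh states $s_i$ and their transitions.
2. For each $i$, $a$ and $t\in\mathcal T$, apply the comparator to the $m$ samples of $\widehat J_j(Y^{s_i,a})$ with threshold $(t-c(s_i,a))/\gamma$. Let $W_t(i)$ be the result of clipping
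$$\prod_a\hat A_a-\frac12\prod_a(\hat A_a+\hat B_a)\tag{3}$$
to $[-\Lambda,\Lambda]$.
3. Put $Z_t(g,f)=n^{-1}\sum_iW_t(i)\,1\{s_i\in E_t(g,f)\}$. Let $\widehat J_{j+1}$ minimize, over $f\in\mathcal F$,
$$\operatorname{score}(f)=\max_{t\in\mathcal T,\,g\in\mathcal F}\max\{Z_t(f,g),-Z_t(g,f)\}.$$

Return $\widehat J_K$.

The score takes finitely many values, so its minimum is attained. Selection by pairwise tests follows Birgé [13]. Clearing denominators to combine sign tests, as in (3), follows Beigel, Reingold and Spielman [14].

**Proposition 1.** Let $\rho$ be (1), (2) or the expectation. There is a constant $C_1$ such that, if an $(\epsilon,M)$-comparator with $m$ samples exists and $N\ge(DM/\epsilon)^{C_1}$, then Algorithm 1 gives $\mathcal E(N,m)\lesssim\epsilon$.

For the expectation, $\hat A=(Y_1-v)/\epsilon$ and $\hat B=3$ form an $(\epsilon,3/\epsilon)$-comparator with $\kappa=12|\mathbb A|$. Hence $m=1$ and polynomially many states suffice. The lower bounds below are therefore caused by the risk measure, and not by the minimum over actions.

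### A. Optimized certainty equivalent

**Theorem 1.** Let $\rho$ be given by (1). For all $N\ge2$ and $m\ge1$,
$$\mathcal E(N,m)\gtrsim\frac1{\sqrt m\,\min\{m,\log_2N\}^{3/2}}.$$
There is a constant $C$ such that the reverse inequality holds whenever $N\ge(Dm)^C$.

In particular, the smallest possible $m$ has order $\varepsilon^{-1/2}$, and attaining that order requires $\log N\gtrsim\varepsilon^{-1/2}$.

### B. Mean-semideviation

**Theorem 2.** Let $\rho$ be given by (2). For all $N\ge2$ and $m\ge1$,
$$\mathcal E(N,m)\gtrsim R_q(N,m).$$
There is a constant $C$ such that, whenever $N\ge(Dm)^C$,
$$\mathcal E(N,m)\lesssim\min\big\{m^{-\bar q},\ (\log_2 2m)^{7q+8}R_q(N,m)\big\}.$$

Estimating (2) at a single state requires at least order $\varepsilon^{-q}$ samples. Indeed, a Bernoulli variable of mean $u$ has risk at least $b(1-u)u^{1/q}$, yet cannot be distinguished from zero with $o(1/u)$ samples. In particular, the $\varepsilon^{-2}$ rate in [1, Lemma 3, part 1] cannot hold for $q>2$. Theorem 2 shows that pooling removes this obstacle. With enough states, higher orders require *fewer* transitions.

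Both lower bounds remain true for the loss $\|J^{\widehat\pi}-J^*\|_{1,\mu}$ and for procedures that return a policy directly. They use finite MDPs with $|\mathcal F|\le4$ and $T\mathcal F\subset\mathcal F$.

## IV. Risk-to-go comparison

Each lemma in this section is asserted whenever its value of $\epsilon$ is at most one.

**Lemma 1.** For (1) and any integer $2\le k\le m/6$, there is a comparator with $\epsilon\asymp k^{-3/2}m^{-1/2}$ and $M\le2^{Ck}$.

The risk (1) is a minimum of expectations. After subtracting the threshold, all these expectations are nonnegative. A polynomial of degree $k$ resolves the *endpoint* of an interval at scale $k^{-2}$, and this is the source of the gain.

**Lemma 2.** For (2) and $m\ge4q+4$, there is a comparator with $\epsilon\asymp m^{-\bar q}$ and $M\le m^C$.

**Lemma 3.** Consider (2), and let $\ell=\lceil q(q+2)\log_22m\rceil$. There is $c_1>0$ such that, for every integer $1\le k\le c_1m/\ell^7$, there is a comparator with
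$$\epsilon\asymp\ell\,(k\ell^7/m)^{\bar q}k^{-(q+1)},\qquad M\le2^{Ck\ell^7}.$$

Lemma 3 uses Newman's rational step function [15] and the principle behind adaptive rational approximation [16]: poles are needed only near a few significant intervals. The difficulty is that those intervals depend on the unknown law. The proof selects them through a denominator that is itself polynomial in that law.

## V. Lower bounds via oscillation

Fix $N,m$ and let $k=\lceil L\rceil$.

**Definition 2.** An *oscillating family with gap $v_1-v_0>0$* consists of laws $\nu_u$ on a common finite subset of $[0,1]$, indexed by $u$ in an interval. For some integer $d\ge1$, it must satisfy the following conditions.

1. There is a positive function $\phi$ such that $\phi(u)$ and all $\phi(u)\nu_u(y)$ are polynomials in $u$ of degree at most $d$.
2. There are a probability measure $\mu_0$ and an index $u_0$ such that $\nu_u\le5\mu_0$ and $\chi^2(\nu_u\|\nu_{u_0})\le k/(50m)$ for all $u$.
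3. At some $dk+3$ increasing values of $u$, the risk $\rho(\nu_u)$ is alternately at most $v_0$ and at least $v_1$.

**Proposition 2.** For (1) or (2), an oscillating family implies $\mathcal E(N,m)\gtrsim v_1-v_0$.

**Lemma 4.** Both (1) and (2) admit oscillating families with gap $\gtrsim R_q(N,m)$.

Proposition 2 combines the level-set obstruction of [9] with moment matching [10], [11]. As in lower bounds for offline reinforcement learning [4], [17], the unknown parameters are spread over so many states that repeated visits are unlikely.

## VI. Proofs of main results

### A. Analysis of the algorithm

*Proof of Proposition 1.* Condition on $J=\widehat J_j$. We first show that
$$\mathbb E[W_t(i)\mid s_i]\ \begin{cases}\le-1/9,&\text{if }t\le[TJ](s_i)\le t+3\Delta,\\ \ge1/9,&\text{if }[TJ](s_i)\ge t+3\kappa\Delta.\end{cases}\tag{4}$$
In both cases, every action satisfies the premise of Definition 1. Suppose all pilots succeed, and condition on them. By independence across actions, (3) has mean
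$$\prod_a(A_a+B_a)\cdot\Big(\prod_a\frac{A_a}{A_a+B_a}-\frac12\Big).$$
In the first case, one ratio is at most $1/4$. In the second, the product of the ratios is at least $3/4$. The mean is therefore at most $-1/4$ or at least $1/4$, respectively.

The second moment of (3) is at most $\Lambda/16$, so clipping changes its mean by at most $1/16$. Some pilot fails with probability at most $|\mathbb A|(32M)^{-2|\mathbb A|}\le1/(16\Lambda)$. This event contributes at most $1/16$ in absolute value, and (4) follows.

Next let $\zeta=\epsilon^{q+1}$. For fixed $t$, Sauer's lemma bounds the number of traces of the sets $E_t(g,f)$ on $n$ points by $(n+1)^{3D}$. Pollard's inequality [18], in the form of [1, Theorem 4], gives
$$\mathbb P\Big(\sup_{t,f,g}|Z_t(g,f)-\mathbb EZ_t(g,f)|>\zeta\Big)\le8|\mathcal T|(n+1)^{3D}e^{-n\zeta^2/(512\Lambda^2)}.$$
For large $C_1$, the right side is at most $1/(3K)$. Assume that this event occurs in none of the $K$ iterations.

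By Assumption 2, some $f^*\in\mathcal F$ satisfies $\mu(|f^*-TJ|>\Delta)\le\zeta/(\Lambda+1)$. Then (4) gives, for all $t$ and $g$,
$$Z_t(f^*,g)\le2\zeta-\tfrac19\mu(E_t(f^*,g)),\qquad Z_t(g,f^*)\ge\tfrac19\mu(E_t(g,f^*))-2\zeta.$$
Thus $\operatorname{score}(f^*)\le2\zeta$, and the same holds for $\hat f=\widehat J_{j+1}$. Taking $g=\hat f$ shows that $E_t(f^*,\hat f)$ and $E_t(\hat f,f^*)$ each have measure at most $36\zeta$. As $t$ varies, these sets cover $\{|\hat f-f^*|\ge3\kappa\Delta\}$. Hence
$$\mu\big(|\widehat J_{j+1}-T\widehat J_j|>(3\kappa+1)\Delta\big)\le73|\mathcal T|\zeta\lesssim\epsilon^q.\tag{5}$$

Finally, define the seminorm $\|f\|_\rho=\sup_{s,a}\rho(|f(Y^{s,a})|)$. Coherence gives $\|f\|_\rho\le\|f\|_\infty$ and
$$\|TJ-TJ'\|_\infty\le\gamma\|J-J'\|_\rho,$$
and likewise for $T^\pi$. Assumption 1 gives $\|1_E\|_\rho\lesssim\mu(E)^{1/q}$. Therefore (5) implies
$$\|\widehat J_{j+1}-J^*\|_\rho\le\gamma\|\widehat J_j-J^*\|_\rho+C\epsilon.$$
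Since $\gamma^K\le\epsilon$, we obtain $\|\widehat J_K-J^*\|_\rho\lesssim\epsilon$. The greedy policy satisfies $T^{\widehat\pi}\widehat J_K=T\widehat J_K$, so
$$\|J^{\widehat\pi}-J^*\|_\infty\le\gamma\|J^{\widehat\pi}-J^*\|_\infty+2\gamma\|\widehat J_K-J^*\|_\rho.$$
Rearranging proves the proposition. ∎

### B. Analysis via oscillation

*Proof of Proposition 2.* The map $u\mapsto\rho(\nu_u)$ is continuous. It therefore equals $v_0$ and $v_1$ alternately at $dk+2$ increasing points $u_1,u_2,\dots$. The weights
$$\beta_i=\frac{\phi(u_i)^k}{\prod_{j\ne i}(u_i-u_j)}$$
alternate in sign. By the divided-difference formula, $\sum_i\beta_if(u_i)=0$ whenever $\phi^kf$ is a polynomial of degree at most $dk$.

Taking $f=1$ shows that the positive and negative weights have equal total mass. Normalize them to obtain priors $\Pi_0,\Pi_1$, labeled so that $\rho(\nu_u)=v_\theta$ on the support of $\Pi_\theta$.

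Put $h_u=d\nu_u/d\nu_{u_0}-1$. The density of $\nu_u^{\otimes m}$ with respect to $\nu_{u_0}^{\otimes m}$ is
$$\sum_{\mathcal J\subset\{1,\dots,m\}}\ \prod_{j\in\mathcal J}h_u(y_j).$$
Integrate this against $\Pi_0-\Pi_1$. Terms with $|\mathcal J|\le k$ vanish. The others are mutually orthogonal, and each has squared norm at most $4(k/(50m))^{|\mathcal J|}$. The total variation distance between the two $m$-sample mixtures consequently satisfies
$$\mathrm{TV}^2\le\sum_{j>k}\binom mj\Big(\frac k{50m}\Big)^j\le\sum_{j>k}16^{-j}=\frac{16^{-k}}{15}.$$
If $k=m$, the first sum is empty. Otherwise $k\ge\log_2N$. In both cases, $\mathrm{TV}\le1/(4N)$.

We now construct the MDP. Its states are a decision state $s_0$, a set $\mathbb H$ of $10N^2$ hidden states, a copy of the support of $\mu_0$, and an absorbing state $o$ of cost zero. Let $\bar v=(v_0+v_1)/2$.

- At $s_0$, action 1 costs zero and leads to a uniform hidden state. Every other action costs $\gamma^2(1-\gamma)\bar v$ and leads to $o$.
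- At $x\in\mathbb H$, action 1 costs zero and has transition law $\nu_{u(x)}$. Every other action costs $1-\gamma$ and leads to $o$.
- At a point $y$ in the support of $\mu_0$, every action costs $(1-\gamma)y$ and leads to $o$.

Under hypothesis $\theta\in\{0,1\}$, the parameters $u(x)$ are drawn independently from $\Pi_\theta$. Assumption 1 holds with
$$\mu=\tfrac14\big(\delta_{s_0}+\delta_o+\mathrm{Unif}(\mathbb H)+\mu_0\big).$$
Let $\mathcal F=\{f_{ij}:i,j\in\{0,1\}\}$, where $f_{ij}(o)=0$ and
$$f_{ij}(y)=(1-\gamma)y,\qquad f_{ij}(x)=\gamma(1-\gamma)v_i,\qquad f_{ij}(s_0)=\gamma^2(1-\gamma)\min\{v_j,\bar v\}.$$
For every realization under $\theta$, we have $Tf_{ij}=f_{\theta i}$. Thus Assumption 2 holds and $J^*=f_{\theta\theta}$. Action 1 is optimal at $s_0$ exactly when $\theta=0$, and a wrong choice loses at least $\gamma^2(1-\gamma)(v_1-v_0)/2$ there.

The transitions from $s_0$ are the same in all instances. So even the exact greedy action at $s_0$ depends only on the procedure's output. Some hidden state is sampled twice with probability at most $1/20$. Given sampled states without such a repetition, the two laws of the data are at distance at most $N\cdot\mathrm{TV}\le1/4$.

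The probability of a wrong action, averaged over $\theta$ and the priors, is therefore at least $(1-0.3)/2>1/3$. The same holds for at least one instance. Since $\mu(s_0)=1/4$, the bound also holds in $\|\cdot\|_{1,\mu}$. ∎

### C. Proofs of Theorems 1 and 2

The lower bounds follow from Proposition 2 and Lemma 4. For the upper bounds, note that $\mathcal E\le1$, so we may assume $\epsilon\le1$ and $m$ larger than any given constant. Each of Lemmas 1–3 has $\epsilon\ge m^{-C}$. Hence $N\ge(Dm)^C$, with $C$ large, ensures $(D/\epsilon)^{C_1}\le\sqrt N$.

For Theorem 1, take $k=\lfloor c_2L\rfloor$ in Lemma 1, with $c_2\le1/6$ small enough that $M^{C_1}\le\sqrt N$. Since $N\ge m$ and $m$ is large, $k\ge2$. Proposition 1 gives $\mathcal E\lesssim L^{-3/2}m^{-1/2}$.

For Theorem 2, Lemma 2 and Proposition 1 give $\mathcal E\lesssim m^{-\bar q}$. Now take $k=\lfloor c_3L/\ell^7\rfloor$, with $c_3\le c_1$ small enough that $M^{C_1}\le\sqrt N$ in Lemma 3. If $k\ge1$, that lemma gives $\mathcal E\lesssim\ell^{7q+8}R_q$. If $k=0$, then $L\lesssim\ell^7$, and $m^{-\bar q}\lesssim\ell^{7q+7}R_q$ gives the same conclusion. ∎

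## VII. Conclusion

With bounded transition densities and zero inherent Bellman error, pooling across states reduces the number of transitions by an amount that depends on the risk measure. For CVaR, the saving is logarithmic with polynomially many states, and the number drops to order $\varepsilon^{-1/2}$ with exponentially many. For mean-semideviation of integer order $q\ge2$, polynomially many states already reduce it to $O(1/\varepsilon)$.

We have not removed the logarithms in Theorem 2 or treated noninteger orders. Our upper bounds do not cover positive inherent Bellman error, and the optimization in Algorithm 1 may be expensive.

## Appendix

### Proof of Lemma 1

Define
$$\psi(\eta)=\mathbb E\big[(1-\lambda)Y+\lambda\eta+\lambda(Y-\eta)_+/\tau\big]-v,\qquad0\le\eta\le1.$$
This function is convex, and $\min\psi=\rho(\nu)-v\ge0$. Set $\delta=C_2\tau^{-1}\sqrt{k/m}$ with $C_2\ge1$, and $\epsilon=3\delta/k^2\le\delta$.

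*Pilot.* Let $\hat\psi$ be the empirical version of $\psi$ from $\lceil m/2\rceil$ samples. The integrand is $1/\tau$-Lipschitz in $Y$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $\|\hat\psi-\psi\|_\infty\le\delta$, except with probability $2e^{-C_2^2k}$. Assume that this bound holds.

The set $I=\{\hat\psi\le2\delta\}$ is a closed interval. It contains $\{\psi\le\delta\}$, and $\psi\le3\delta$ on it. If $I$ is empty, then $\rho(\nu)>v+\epsilon$, and we return $(1,0)$. Otherwise, put
$$y=\psi/(3\delta)\in[0,1],\qquad w=1+k^2y=1+\psi/\epsilon\qquad\text{on }I.$$
Let $\operatorname{Av}$ denote the uniform average over $I$, or evaluation if $I$ is a point.

*Polynomial weights.* With $\mathsf T_k$ the Chebyshev polynomial, define
$$\varphi(y)=\frac{1-\mathsf T_k(1-2y)/\mathsf T_k(1+2/k^2)}{1+k^2y}.$$
The numerator vanishes at $y=-k^{-2}$, so $\varphi$ is a polynomial of degree $k-1$. Since $\mathsf T_k(1+2/k^2)\ge3$, we have $2/3\le\varphi(y)w\le4/3$. Set
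$$A=k^6\operatorname{Av}[\varphi(y)^3w],\qquad B=576\,k^6\operatorname{Av}[\varphi(y)^3].$$
Then $A\ge0$ and $B\ge1$.

Let $w_*=\min_Iw$, and let $\Xi(x)$ be the fraction of $I$ on which $w\le xw_*$. Contracting toward a minimizer and using convexity gives $\Xi(x)\le(x-1)\Xi(2)$ for $x\ge2$. Hence
$$\operatorname{Av}(w_*/w)^2=\int_1^\infty2x^{-3}\Xi(x)\,dx\le\tfrac32\Xi(2)\le12\operatorname{Av}(w_*/w)^3.$$
It follows that
$$w_*\le576A/B\le96w_*.$$
If $\rho(\nu)\le v+\epsilon$, then $I$ contains a minimizer of $\psi$. So $w_*\le2$ and $A\le B/3$. If $\rho(\nu)\ge v+\kappa\epsilon$ with $\kappa=2304|\mathbb A|$, then $A\ge4|\mathbb A|B$.

*Unbiased estimation.* Divide the remaining samples into $3k$ blocks of size at least $m/(12k)$. Block $l$ gives an unbiased estimate $\hat y_l(\eta)$ of $y(\eta)$, with variance at most $1/(3C_2^2)$. Its second moment is thus at most 2.

Expand $\varphi^3w$ and $\varphi^3$ in powers of $y$, and replace $y^j$ by $\hat y_1\cdots\hat y_j$. This gives unbiased estimates $\hat A,\hat B$. A polynomial of degree $d$ bounded by one on $[0,1]$ has coefficients at most $6^d$ in absolute value, by the Bernstein–Walsh inequality. Minkowski's inequality therefore gives $M=2^{Ck}$, with $C$ independent of $C_2$. Choose $C_2$ so that $2e^{-C_2^2k}\le(32M)^{-2|\mathbb A|}$. ∎

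### Preliminaries for Lemmas 2 and 3

A *polynomial in $\nu$* of degree at most $d$ is a functional $\mathbb Ef(Y_1,\dots,Y_d)$ with a bounded kernel $f$. It is estimated without bias from $d$ samples. It has *size* at most $x$ if $d\le x$ and $|f|\le2^x$. Sizes add under multiplication, and summing $2^j$ polynomials increases their maximum size by at most $j$.

Write $z=\mathbb EY$, $H=\mathbb E(Y-z)_+^q$, $\sigma=H^{1/q}$ and $\rho=z+b\sigma$. With $\langle x\rangle=\operatorname{sgn}(x)|x|^q$, define
$$G=b^qH-\langle v-z\rangle=\langle\rho-z\rangle-\langle v-z\rangle,\qquad\Gamma=\sigma+|v-z|.$$
Then $G$ has the sign of $\rho-v$, and
$$|G|\asymp|\rho-v|\,\Gamma^{q-1},\qquad\Gamma\ge|\rho-v|.\tag{6}$$
Also, for every $j\ge1$,
$$\mathbb E|Y-z|^j\le\mathbb E|Y-z|=2\mathbb E(Y-z)_+\le2\sigma.\tag{7}$$

### Proof of Lemma 2

Set $\epsilon=C_3m^{-\bar q}$ with $C_3\ge1$, and replace $v$ by $v-\epsilon$. Now $\Gamma\ge\rho-v\ge\epsilon$. Let $\hat z$ be the mean of $\lfloor m/4\rfloor$ samples independent of $Y$. With $\operatorname{sgn}(0)=1$, put
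$$\tilde G=\mathbb E\big[b^q(Y-z)^q1\{Y>\hat z\}-(v-z)^q\operatorname{sgn}(v-\hat z)^{q-1}\big].$$
This is a polynomial in $\nu$ of degree at most $\lfloor m/4\rfloor+q+1\le m/2$, with kernel bounded by a constant. Replacing $\hat z$ by $z$ changes an indicator or a sign only if its argument lies between them. Hence $|\tilde G-G|\le3\mathbb E|\hat z-z|^q$.

For $q=1$, this is $O(m^{-1/2})$. For $q\ge2$, Rosenthal's inequality, (7) and $\Gamma\ge\max\{\sigma,1/m\}$ give
$$\mathbb E|\hat z-z|^q\lesssim(\sigma/m)^{q/2}+\sigma/m^{q-1}\lesssim\Gamma^{q-1}/m.$$
By (6), $|\tilde G-G|\le G/2$ once $C_3$ is large. Define
$$A=\tilde G^2/\epsilon^{2q},\qquad B=C_4\big(1+(v-z)^2/\epsilon^2\big)^{q-1},\qquad C_4\ge1.$$
Both have degree at most $m$ and kernels bounded by $m^C$. Moreover,
$$C_4\frac AB\asymp\Big(\frac{\rho-v}\epsilon\Big)^2\Big(\frac\Gamma{\epsilon+|v-z|}\Big)^{2q-2}.$$
The ratio $\Gamma/(\epsilon+|v-z|)$ is always at least $1/2$. It is $O(1)$ when $\rho-v\le2\epsilon$, because then $b\sigma\le|v-z|+2\epsilon$. Choosing first $C_4$ and then $\kappa$ large gives Definition 1, with no pilot. ∎

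### Proof of Lemma 3

Set
$$\omega=C_5k\ell^7/m,\qquad\epsilon_0=\omega^{\bar q}k^{-(q+1)},\qquad\epsilon=C_6\ell\epsilon_0,\qquad\xi=2^{-\ell}.$$
The constants $C_5,C_6\ge1$ are chosen below. Taking $c_1$ small ensures that $1/m\le\omega\le1$ and that $m$ is large. Since $\epsilon_0\ge m^{-q-2}$, we have $\xi\le\epsilon_0^q$. The implicit constants below do not depend on $C_5$ or $C_6$.

Replace $v$ by $v+2\epsilon$ and take $\kappa=3$. It suffices to separate $\rho\le v-\epsilon$ from $\rho\ge v+\epsilon$.

*Step 1: a rational step function.* Let
$$\mathsf p(x)=\prod_{j=-\ell}^{\ell}(1+2^{-j}x)^\ell,\qquad V(x)=\mathsf p(x)^2+\mathsf p(-x)^2,\qquad S(x)=\mathsf p(x)^2/V(x).$$
For $\xi\le x\le1/\xi$, the factor with $j=\lfloor\log_2x\rfloor$ shows that $|\mathsf p(-x)/\mathsf p(x)|\le3^{-\ell}$. Thus $0\le S\le1$, and
$$|S(x)-1\{x>0\}|\le9^{-\ell}\le\xi\qquad\text{for }\xi\le|x|\le1/\xi.\tag{8}$$
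The polynomial $V$ is even, has degree $d=2\ell(2\ell+1)$, and satisfies $V\ge1$. Its coefficients, those of $\mathsf p^2$, and its values on $[-1/\xi,1/\xi]$ are at most $2^{C\ell^3}$.

*Step 2: localization.* Let $\hat z$ be the mean of a pilot of size $\lceil m/2\rceil$. By Bernstein's inequality and (7),
$$|\hat z-z|\le3(\sqrt{\sigma\omega}+\omega),\tag{9}$$
except with probability $2e^{-m\omega}$. Assume (9), and put
$$r=|v-\hat z|,\qquad\delta=C_7(\sqrt{r\omega}+\omega),\qquad I_0=[\hat z-\delta,\hat z+\delta).$$
Define
$$H'=\mathbb E[(Y-z)^q;Y\ge\hat z+\delta]+\mathbb E[(Y-z)_+^q;Y\in I_0].$$
If $|\hat z-z|\le\delta$, then $H'=H$. Otherwise $|H'-H|\le|\hat z-z|^q$, and for $C_7\ge6$, (9) gives
$$\sigma\ge\frac{|\hat z-z|^2}{36\omega}\ge\frac{\max\{C_7|\hat z-z|,\ C_7^2r\}}{36}.$$
Fix $C_7$ large enough that this forces $|\hat z-z|,|v-z|\le b\sigma/8$, and hence $G\ge\frac78(b\sigma)^q$. In either case,
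$$|H'-H|\le|G|/4.\tag{10}$$

*Step 3: a dyadic expansion.* Let $\mathcal I$ contain $I_0$ and all intervals of length greater than $\xi$ obtained by repeatedly halving it. There are $O(\ell)$ generations and $O(1/\xi)$ intervals. For $I\in\mathcal I$, let $h_I$ be its length, $x_I$ its left endpoint, $x'_I$ its midpoint and $I^+$ its right half. Set
$$H_0=\mathbb E[(Y-z)^q;Y\ge\hat z+\delta]+S(\hat z-\delta-z)\,\mathbb E[(Y-z)^q;Y\in I_0],$$
$$H_I=\big(S(x'_I-z)-S(x_I-z)\big)\,\mathbb E[(Y-z)^q;Y\in I^+].$$
For $y\in I_0$, the sum
$$S(\hat z-\delta-z)+\sum_{I:\,y\in I^+}\big(S(x'_I-z)-S(x_I-z)\big)$$
telescopes to $S(\underline y-z)$ for some $\underline y\in[y-\xi,y]$. Treating $|y-z|\le2\xi$ separately and using (8) otherwise, we obtain
$$\Big|H'-H_0-\sum_IH_I\Big|\le2\xi.\tag{11}$$
Also $|H_I|\le\nu(I)$, so $\sum_I|H_I|\lesssim\ell$.

*Step 4: discarding insignificant intervals.* Let $d_I=\operatorname{dist}(v,I)$, and define
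$$\theta_I=\begin{cases}2,&d_I\le2h_I,\\ \nu(I)h_I^q/(\epsilon_0d_I^{q-1}),&d_I>2h_I,\end{cases}\qquad a_I=\theta_I^{\,j_0}V(x_I-z)V(x'_I-z).$$
Choose the integer $j_0=O(\ell^3)$ so that $a_I\ge1/\xi$ when $\theta_I\ge2$, and $a_I\le\xi$ when $\theta_I\le1/2$. Both $a_I$ and $a_IH_I$ are polynomials in $\nu$ of size $O(\ell^4)$.

If $\theta_I\ge2$ or $\operatorname{dist}(z,I)\ge\xi$, then $|H_I|/(1+a_I)\le\xi\nu(I)$. At most four intervals per generation satisfy neither condition. For each of them, $|v-z|\ge d_I-\xi\ge d_I/2$, and
$$|H_I|\le\nu(I)(2h_I)^q\lesssim\epsilon_0\Gamma^{q-1}.$$
Therefore
$$\Big|\sum_IH_I-\sum_I\frac{a_I}{1+a_I}H_I\Big|\lesssim\ell\xi+\ell\epsilon_0\Gamma^{q-1}.\tag{12}$$

*Step 5: counting the remaining intervals.* Consider a generation of length $h$. At most six of its intervals have $d_I\le2h$. Suppose $n_0\ge1$ of the others have $\theta_I>1/2$. Disjointness gives $h\le2\delta/n_0$ and, summing over these intervals,
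$$1\ge\sum\nu(I)\ge\frac{\epsilon_0}{2h^q}\sum d_I^{q-1}.\tag{13}$$

If $r\le2\delta$, the definition of $\delta$ implies $\delta\lesssim\omega$. At least half of the $n_0$ intervals have $d_I\ge n_0h/4$. Thus (13) gives $\epsilon_0n_0^q\lesssim h$, and so $n_0^{q+1}\lesssim\omega/\epsilon_0\le k^{q+1}$.

If $r>2\delta$, then $d_I\ge r/2$, $\omega\le r\le3$ and $\delta\lesssim\sqrt{r\omega}$. Now (13) gives
$$n_0^{q+1}\lesssim\omega^{q/2}r^{1-q/2}/\epsilon_0\lesssim\omega^{\bar q}/\epsilon_0=k^{q+1}.$$

In both cases $n_0\lesssim k$. The intervals with $\theta_I\le1/2$ have $\sum a_I\le\xi|\mathcal I|=O(1)$. Consequently,
$$\sum_I\frac{a_I}{1+a_I}\le\bar k\tag{14}$$
for an integer $\bar k=O(k\ell)$ that does not depend on $\nu$.

*Step 6: a common denominator of low degree.* Form a random subset $\mathcal J\subset\mathcal I$ by including each $I$ independently with probability $a_I/(1+a_I)$. With $n_1=2\bar k+\ell$, (14) gives
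$$\mathbb P(|\mathcal J|>n_1)\le2^{-n_1}\mathbb E2^{|\mathcal J|}\le2^{-n_1}e^{\bar k}\le\xi.$$
Define
$$Q=\sum_{|\mathcal J|\le n_1}\prod_{I\in\mathcal J}a_I\ge1,\qquad U=\sum_{|\mathcal J|\le n_1}\Big(\prod_{I\in\mathcal J}a_I\Big)\sum_{I\in\mathcal J}H_I.$$
Both are polynomials in $\nu$ of size $O(k\ell^5)$. The ratio $U/Q$ is the conditional mean of $\sum_{I\in\mathcal J}H_I$ given $|\mathcal J|\le n_1$. Since $\sum_I|H_I|\lesssim\ell$,
$$\Big|\frac UQ-\sum_I\frac{a_I}{1+a_I}H_I\Big|\lesssim\ell\xi.\tag{15}$$

*Step 7: the comparator.* Put
$$\hat G=b^q(H_0+U/Q)-(v-z)^qS(v-z)+(z-v)^qS(z-v).$$
By (8), the last two terms equal $-\langle v-z\rangle+O(\xi)$. Suppose $|\rho-v|\ge\epsilon$. Then $\Gamma\ge\epsilon_0$, so $\xi\le\epsilon_0\Gamma^{q-1}$. Combining (10)–(12) and (15) gives
$$|\hat G-G|\le|G|/4+O(\ell\epsilon_0\Gamma^{q-1}).$$
By (6), a large $C_6$ makes this at most $|G|/2$ and ensures $|G|\ge2\xi$. Hence $\hat G$ has the sign of $\rho-v$, and $\xi\le|\hat G|\le1/\xi$.

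Let $Q'=Q\,V(\hat z-\delta-z)V(v-z)\ge1$. Both $Q'$ and $Q'\hat G$ are polynomials in $\nu$ of size $O(k\ell^5)$. Therefore
$$A=(Q')^d\,\mathsf p(\hat G)^2,\qquad B=(Q')^d\,\mathsf p(-\hat G)^2$$
are nonnegative polynomials of size at most $C_8k\ell^7$, and $A+B\ge1$. By Step 1, $A\le9^{-\ell}B$ if $\rho\le v-\epsilon$, and $B\le9^{-\ell}A$ if $\rho\ge v+\epsilon$. For large $m$, we have $9^{-\ell}\le1/(4|\mathbb A|)$.

Set $M=2^{C_8k\ell^7}$. Finally, choose $C_5\ge2C_8$ so that $2e^{-m\omega}\le(32M)^{-2|\mathbb A|}$. The degrees are then at most $m/2$, so the samples outside the pilot estimate $A$ and $B$ without bias, by statistics bounded by $M$. ∎

### Proof of Lemma 4

Let $k_1=(q+2)k$. Write $\{u\}$ for the fractional part and $\mathsf B_{q+1}$ for the Bernoulli polynomial. The identity $\mathsf B_{q+1}(x+1)-\mathsf B_{q+1}(x)=(q+1)x^q$ gives
$$\sum_{j=0}^{k_1-1}(u-j)_+^q=\frac{\mathsf B_{q+1}(u+1)-\mathsf B_{q+1}(\{u\})}{q+1},\qquad0\le u\le k_1.\tag{16}$$
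In both constructions, we cancel the polynomial term by adjusting a few atoms. The periodic term then makes the risk oscillate.

*1) Optimized certainty equivalent.* Put $g_0=1-\lambda+\lambda/\tau$. A law on $[0,1]$ with survival function $\bar F$ has risk
$$\int_0^1\Big[g_0\bar F(x)-\frac\lambda\tau(\bar F(x)-\tau)_+\Big]dx.$$
Let $\delta=c_4\sqrt{k/m}$, and define
$$w(u)=\frac\delta{k_1^2}\Big[\frac\lambda{\tau g_0}\frac{u(u+1)}2-\sum_{j=0}^{k_1-1}(u-j)\Big],\qquad0\le u\le k_1.$$
Then $|w|\le2\delta$. Let $\nu_u$ be the law on $[0,1]$ with
$$\bar F(x)=\begin{cases}\tau+\delta(u-j)/k_1,&\frac j{2k_1}\le x<\frac{j+1}{2k_1},\quad0\le j<k_1,\\ \tau/2+w(u),&\frac12\le x<1.\end{cases}$$
It has $k_1-1$ fixed atoms of mass $\delta/k_1$. Its other atoms are at $0,\frac12,1$, with masses within $3\delta$ of $1-\tau,\tau/2,\tau/2$. For small $c_4$, these masses are bounded away from zero, and $\chi^2(\nu_u\|\nu_0)=O(\delta^2)$ is at most $k/(50m)$.

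Let $\mu_0$ give mass $1/4$ to each of $0,\frac12,1$, and spread the rest uniformly over the fixed atoms. The first two conditions of Definition 2 hold with $\phi=1$ and $d=2$. By (16),
$$\rho(\nu_u)=\frac{3g_0\tau}4-\frac{\lambda\delta}{4\tau k_1^2}\{u\}(1-\{u\}).$$
At the $2k_1+1\ge2k+3$ integers and half-integers, this alternates with gap $\lambda\delta/(16\tau k_1^2)\asymp R_1$.

*2) Mean-semideviation.* Let $0<r\le1/16$ and $0<\delta\le c_5r$, with $c_5$ small. Put
$$z=\frac12-\frac{\delta u}{k_1},\qquad v=\frac12+br,\qquad\beta=\frac{\delta^q}{4(q+1)k_1^{q+1}},\qquad0\le u\le k_1.$$
The law $\nu_u$ has the following atoms:

- mass $1/(4k_1)$ at each point $\frac12-\delta j/k_1$, for $0\le j<k_1$;
- mass $1/4$ at $\frac12+r$;
- masses $w_0,w_1,w_2$ at $0,\frac12-\delta,1$, respectively.

Define $w_2$ by
$$w_2(1-z)^q=\Big(\frac{v-z}b\Big)^q-\frac14\Big(\frac12+r-z\Big)^q-\beta\,\mathsf B_{q+1}(u+1).$$
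Choose $w_0,w_1$ so that the total mass is one and the mean is $z$. Uniformly in $u$,
$$w_2=\tfrac34(2r)^q+O(r^{q-1}\delta),\qquad w_0=\tfrac r2+\tfrac34(2r)^q+O(\delta),\qquad w_1=\tfrac12-w_0-w_2.$$
For small $c_5$, we have $w_2\gtrsim r^q$, $w_0\gtrsim r$ and $w_1\ge1/4$. Thus $\nu_u$ is a probability law, and
$$\chi^2(\nu_u\|\nu_0)\lesssim r^{q-2}\delta^2+\delta^2/r+\delta^2\lesssim\delta^2/r.$$
Condition 1 holds with $\phi=(1-z)^q$ and $d=q+1$. Let $\mu_0$ give mass $1/5$ to each of $0,\frac12-\delta,\frac12+r,1$, and spread the rest uniformly over the other atoms. Then $\nu_u\le5\mu_0$.

By (16),
$$\mathbb E(Y-z)_+^q=\Big(\frac{v-z}b\Big)^q-\beta\,\mathsf B_{q+1}(\{u\}).$$
Both the left side and the first term on the right are at most $(2r)^q$ when $c_5$ is small. The polynomial $\mathsf B_{q+1}$ is nonzero and has integral zero on $[0,1]$, so it takes both signs there. Taking $q$-th roots shows that $\rho(\nu_u)-v$ alternates in sign at $2k_1\ge dk+3$ points, with absolute value
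$$\gtrsim r^{1-q}\delta^qk^{-(q+1)}.$$

For $q=1$, choose $r=1/16$ and $\delta=c_6\sqrt{k/m}$. For $q\ge2$, choose $r=k/(16m)$ and $\delta=c_6r$. A small $c_6$ gives $\delta\le c_5r$ and $\chi^2\le k/(50m)$. In both cases the gap is $\gtrsim(k/m)^{\bar q}k^{-(q+1)}\asymp R_q$. ∎
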